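\documentclass[12pt]{amsproc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\fa}{\mathbf{a}}
\newcommand{\fb}{\mathbf{b}}
\newcommand{\fe}{\mathbf{e}}
\newcommand{\fv}{\mathbf{v}}
\newcommand{\fy}{\mathbf{y}}
\newcommand{\fz}{\mathbf{z}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\SB}{\mathbb{S}}
\newcommand{\T}{^{\mathsf{T}}}

\title[A short proof of the error bound for MCPCA]{A short proof of the error bound for multi-context principal component analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Multi-context principal component analysis (MCPCA) estimates directions of variation that several datasets have in common. Wang, Bhate, Pereira, Kileel, Figlerowicz and Seigal showed that, with $N$ Gaussian samples per context, its cosine error is of order $N^{-1/2}$. Their proof computes a Riemannian Hessian and follows it under perturbation. We give a short, self-contained proof that uses no second derivatives. A single linear-algebraic inequality locates the critical points of high objective value and shows that there is just one for each component. The same argument improves the rate to $N^{-1}$ and weakens the incoherence assumption.
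\end{abstract}

\maketitle

\section{Introduction}

Principal components are computed from finitely many samples, so one needs to know how far they lie from their population values. For one covariance matrix, the answer comes from the perturbation theory of eigenvectors. Multi-context principal component analysis (MCPCA), introduced by Wang et al.~\cite{mcpca}, decomposes many covariance matrices at once, along shared directions that need not be orthogonal. It finds these directions by looking for rank-one matrices near a subspace estimated from the data.

The main theorem of Wang et al.~\cite[Theorem SI-5.2]{mcpca} bounds the error of this procedure. Its proof follows earlier work on the subspace power method~\cite{spm,landscape,mspm}. It computes the Hessian of the objective, bounds it at the true components, and estimates how each term changes when the point and the subspace move. A separate theorem from~\cite{mspm} excludes distant points of high objective value.

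We replace all of these steps by one inequality, Lemma~\ref{lem:main}. The idea is to multiply by projections on the left and right, chosen to annihilate both the candidate rank-one matrix and one true component. The other components survive these projections, so their coefficients must be small. Applied to a rank-one matrix, the inequality gives the error bound. Applied to a difference of two critical points, it gives uniqueness. The complete proof is in Section~\ref{sec:error}, and related arguments are discussed in Section~\ref{sec:comparison}.

\section{Results}

\subsection{The model and the estimator}

There are $p$ variables and $k$ contexts. In context $i$ we observe $N$ independent samples from $\Ncal(0,\Sigma_i)$, with sample covariance matrix $S_i$. The model is $\Sigma_i=AB_iA\T$, where $A\in\RR^{p\times r}$ has unit columns $\fa_1,\ldots,\fa_r$ and each $B_i$ is diagonal and non-negative. Write the loadings $((B_1)_{jj},\ldots,(B_k)_{jj})$ of the $j$th component as $\lambda_j\fb_j$, with $\fb_j\in\RR^k$ a unit vector and $\lambda_j\ge0$. Set
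\[
M=[\,\Sigma_1\ \cdots\ \Sigma_k\,],\qquad
\hat M=[\,S_1\ \cdots\ S_k\,],\qquad
\varrho=\max_{j\ne l}\,\max\{|\langle\fa_j,\fa_l\rangle|,\ |\langle\fb_j,\fb_l\rangle|\},
\]
with $\varrho=0$ if $r=1$. As in~\cite{mcpca}, the matrix $M$ has rank $r\le p$. We write $\kappa=\sigma_1/\sigma_r$ for the condition number of $M$ or of $A$.

Identify $\RR^{pk}$ with the $p\times k$ matrices and put $D_j=\fa_j\fb_j\T$. Then $M\T\fy=\sum_j\lambda_j\langle\fa_j,\fy\rangle D_j$. Hence $A$ has rank $r$, and the row space of $M$ is
\[
\Acal=\operatorname{span}\{D_1,\ldots,D_r\}.
\]
Let $\hat\Acal$ be the leading $r$-dimensional right singular subspace of $\hat M$, with orthogonal projector $P_{\hat\Acal}$. The MCPCA objective is
\[
F_{\hat\Acal}(\fa,\fb)=\|P_{\hat\Acal}(\fa\fb\T)\|_F^2,
\qquad (\fa,\fb)\in\SB^{p-1}\times\SB^{k-1}.
\]
Following~\cite[Section SI-5]{mcpca}, the output consists of the critical points of $F_{\hat\Acal}$ that pass a test on their objective value. We make the test explicit. For $\varrho<1$, define
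\begin{equation}\label{eq:L}
L=\begin{cases}
4 & \text{if } (r-1)\varrho^2\le 1/16,\\
4\kappa(A)/\sqrt{1-\varrho} & \text{otherwise},
\end{cases}
\end{equation}
and call a pair \emph{accepted} if $F_{\hat\Acal}(\fa,\fb)\ge 1-1/(4L^4)$.

\subsection{The cosine error decays at rate $1/N$}

\begin{theorem}\label{thm:main}
Suppose that $\varrho<1$ and $N\ge 10^6L^4\kappa(M)^2pk$. With probability at least $1-2k\exp(-p)$, the function $F_{\hat\Acal}$ has exactly $r$ accepted critical points $(\hat\fa_j,\hat\fb_j)$, up to signs. They are local maximizers, and they can be ordered and signed so that, for all $j$,
\[
1-\cos(\hat\fa_j,\fa_j)\ \le\ 484\,L^2\kappa(M)^2\,\frac{pk}{N}\ \le\ \kappa(M)\sqrt{\frac{pk}{N}}.
\]
\end{theorem}

\subsection{The original bound is a special case}

Put $\eta=\kappa(M)\sqrt{pk/N}$. Theorem SI-5.2 of~\cite{mcpca} states that $1-\cos(\hat\fa_j,\fa_j)=\Ocal(\eta)$, with the probability above, when $\varrho=\Ocal(p^{-1/2})$ and $N\gg pk/\sigma_r(M)^2$. We check that Theorem~\ref{thm:main} asks for no more.

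\emph{Incoherence.} The proof in~\cite{mcpca} normalizes the $\fb_j$ and uses the hypothesis on $\varrho$ in the form $(r-1)\varrho^2<1/17$; see \cite[Proposition SI-5.7]{mcpca}. This falls under the case $L=4$. Some restriction on the implied constant is necessary: the model with $A=I_2$ and $\fb_1=\fb_2$ has $\varrho=\sqrt{2/p}$ and is not identifiable. Larger constants are covered by the second case of~\eqref{eq:L}, with a larger sample size and a stricter test.

\emph{Sample size.} If $L=4$ and $N$ is below our bound, then $\eta>1/16000$. Any unit vectors, suitably signed, then satisfy $1-\cos(\hat\fa_j,\fa_j)\le 1<16000\,\eta$. So the estimate $\Ocal(\eta)$ holds for every $N$, with an absolute constant.

\emph{Output.} The proof in~\cite{mcpca} treats critical points whose two vectors are within $\delta$ of $\pm\fa_j$ and $\pm\fb_j$, where $(4+14\sqrt2)\delta<1/2$. Its test on the objective value serves to certify this. For such a point, $\fa\fb\T$ is within $\sqrt2\,\delta<0.03$ of $\pm D_j$. On the event in our proof, with $L=4$, the matrix $D_j$ is within $1/1024$ of $\hat\Acal$. Thus $\fa\fb\T$ is within $1/32$ of $\hat\Acal$, which means that the point is accepted.

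\section{Discussion}

The rate $1/N$ is the one seen in the synthetic experiments of~\cite[Section SI-4.1]{mcpca}. The improvement comes from working with the distance to $\hat\Acal$. A subspace error of size $\Delta$ lowers the objective at a true component by at most $\Delta^2$, whereas the earlier proof allows a loss of $2\Delta$.

Like the result it reproves, Theorem~\ref{thm:main} concerns the critical points of $F_{\hat\Acal}$. It does not count the restarts that a power method needs to find them, and it does not analyze deflation. However, inequality~\eqref{eq:locate} below holds for every accepted pair, critical or not. It therefore certifies a numerical answer regardless of how it was computed.

\section{Methods}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the operator norm. The orthogonal projectors onto $\Acal^\perp$ and $\hat\Acal^\perp$ are $Q$ and $\hat Q$. For a unit vector $\fv$, let $\Pi_\fv=I-\fv\fv\T$. Let $s_j(W)$ be the distance from a matrix $W$ to the line $\RR D_j$. For unit vectors $\fa,\fb$,
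\begin{equation}\label{eq:s}
s_j(\fa\fb\T)^2=1-\langle\fa,\fa_j\rangle^2\langle\fb,\fb_j\rangle^2.
\end{equation}
In both cases of~\eqref{eq:L} we have $L\ge4$ and $L^{-2}\le(1-\varrho)/2$.

\subsection{Standard facts}

Besides the theorems of Gershgorin and Weyl, we use two facts.
\begin{enumerate}
\item[(F1)] If $G\in\RR^{n\times p}$, with $n\ge p$, has independent standard Gaussian entries, then with probability at least $1-2\exp(-t^2/2)$ all its singular values are within $\sqrt p+t$ of $\sqrt n$ \cite[Theorem II.13]{ds}.
\item[(F2)] If $P$ and $P'$ are orthogonal projectors of equal rank, then $\|P-P'\|_2=\|(I-P')P\|_2$ \cite[Section 2.5]{gvl}.
\end{enumerate}

\setcounter{section}{0}
\renewcommand{\thesection}{SI-\arabic{section}}
\renewcommand{\theHsection}{SI.\arabic{section}}

\section{Comparison to prior work}\label{sec:comparison}

\subsection{Subspace power methods}

The objective, and the use of its value as a certificate, come from Kileel and Pereira~\cite{spm} and from the partially symmetric extension~\cite{mspm}. The plan of confining high-value points near the components, then finding one critical point near each, is that of~\cite{landscape,mcpca}. Both papers use second-order conditions and bound the squared error by $\Ocal(\Delta)$, where $\Delta$ is the subspace error. We keep their plan, use only first-order conditions, and obtain $\Ocal(\Delta^2)$. Lemma~\ref{lem:main} and Proposition~\ref{prop:critical} replace Lemmas SI-5.3, SI-5.4, SI-5.5, SI-5.8 and Proposition SI-5.7 of~\cite{mcpca}, together with the theorem imported there from~\cite{mspm}.

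\subsection{Rank-one matrices in a subspace}

For symmetric matrices under a frame condition, Fiedler et al.~\cite[Theorem 14]{ffkr} show that a nearly rank-one element of a span of rank-one matrices is near one of the spanning matrices. Nakatsukasa, Soma and Uschmajew~\cite{nsu} study local convergence of alternating projections under a condition on how a subspace meets the tangent space to the low-rank matrices. For $\fb=\fb_j$, Lemma~\ref{lem:main} is a quantitative condition of this kind; allowing other $\fb$ makes it global. The second case of its proof quantifies the classical uniqueness argument for tensors with factors of full column rank. See~\cite{bcv} for more general robust uniqueness results. None of these results is used below.

\section{Error analysis}\label{sec:error}

We prove the inequality for the population subspace, apply it to a perturbed subspace, and then bound the perturbation caused by sampling.

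\subsection{Projecting away one component}

\begin{lemma}\label{lem:main}
Let $\fb\in\SB^{k-1}$, and let $j$ be an index that maximizes $|\langle\fb,\fb_j\rangle|$. Then $\langle\fb,\fb_l\rangle^2\le(1+\varrho)/2$ for $l\ne j$, and every $W\in\RR^{p\times k}$ satisfies
\[
s_j(W)\le L\bigl(\|QW\|+\|\Pi_{\fa_j}W\Pi_\fb\|\bigr).
\]
\end{lemma}

\begin{proof}
If $r=1$ then $s_j(W)=\|QW\|$, so assume $r\ge2$. All sums in this proof run over $l\ne j$. Put $\beta_l=\langle\fb,\fb_l\rangle$ and $\mu=\max_{l\ne j}\beta_l^2\le\beta_j^2$. By Gershgorin's theorem for Gram matrices, any $m$ of the numbers $\beta_1^2,\ldots,\beta_r^2$ sum to at most $1+(m-1)\varrho$. Taking $m=2$ and $m=r$ gives
\begin{equation}\label{eq:beta}
\mu\le\frac{1+\varrho}{2},\qquad \sum\beta_l^2\le1+(r-1)\varrho-\mu.
\end{equation}

Write $W=QW+c_jD_j+Y$, where $Y=\sum c_lD_l$. Since $\Pi_{\fa_j}D_j=0$,
\[
s_j(W)\le\|QW\|+\|Y\|,\qquad
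\|\Pi_{\fa_j}Y\Pi_\fb\|\le\|QW\|+\|\Pi_{\fa_j}W\Pi_\fb\|.
\]
It is therefore enough to show that $\|Y\|\le(L-1)\|\Pi_{\fa_j}Y\Pi_\fb\|$. By homogeneity we may assume $\sum c_l^2=1$, so that $(\sum|c_l|)^2\le r-1$.

Suppose first that $(r-1)\varrho^2\le1/16$, so that $\varrho\le1/4$. Expanding the squares, and using Cauchy--Schwarz and~\eqref{eq:beta} for the third estimate, we get
\begin{align*}
\|Y\|^2&\ge1-\varrho^2\Bigl(\sum|c_l|\Bigr)^2\ge\frac{15}{16},\\
\|Y\T\fa_j\|^2&\le\varrho^2\Bigl(\sum|c_l|\Bigr)^2\le\frac1{16},\\
\|Y\fb\|^2&\le(1-\varrho)\sum c_l^2\beta_l^2+\varrho\Bigl(\sum|c_l\beta_l|\Bigr)^2\\
&\le(1-2\varrho)\mu+\varrho+(r-1)\varrho^2\le\frac{1+\varrho}{2}+\frac1{16}\le\frac{11}{16}.
\end{align*}
Hence
\[
\|\Pi_{\fa_j}Y\Pi_\fb\|^2\ge\|Y\|^2-\|Y\fb\|^2-\|Y\T\fa_j\|^2\ge\|Y\|^2-\frac34\ge\frac15\|Y\|^2.
\]
This suffices, as $\sqrt5\le3=L-1$.

The other case is needed only beyond the hypotheses of~\cite{mcpca}. Write $Y=A'C$, where $A'$ has columns $\fa_l$ and $C$ has rows $c_l\fb_l\T$, for $l\ne j$. Then $\|Y\|\le\sigma_1(A)$. For any $\fz$, the vector $\Pi_{\fa_j}A'\fz$ is $A'\fz$ plus a multiple of $\fa_j$, so its norm is at least $\sigma_r(A)\|\fz\|$. Thus
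\[
\|\Pi_{\fa_j}Y\Pi_\fb\|^2\ge\sigma_r(A)^2\|C\Pi_\fb\|^2=\sigma_r(A)^2\sum c_l^2(1-\beta_l^2)\ge\sigma_r(A)^2\,\frac{1-\varrho}{2}.
\]
This suffices, as $\kappa(A)\sqrt{2/(1-\varrho)}=\sqrt2L/4\le L-1$.
\end{proof}

\subsection{Accepted critical points}

\begin{proposition}\label{prop:critical}
Suppose that $\|\hat Q-Q\|_2\le\Delta\le1/(64L^2)$. Then $F_{\hat\Acal}$ has exactly $r$ accepted critical points, up to signs. They are local maximizers, and they can be ordered so that $s_j(\hat\fa_j\hat\fb_j\T)\le2L\Delta$.
\end{proposition}

\begin{proof}
Represent a pair of unit vectors by $X=\fa\fb\T$, and put $\varepsilon(X)=\|\hat QX\|$. Then $F_{\hat\Acal}=1-\varepsilon^2$, and $X$ is accepted exactly when $\varepsilon(X)\le1/(2L^2)$. Let $\Omega_j$ be the set of accepted $X$ for which the index $j$ maximizes $|\langle\fb,\fb_j\rangle|$. These $r$ sets are compact and cover the accepted points.

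\emph{Location.} If $X\in\Omega_j$, then $X\Pi_\fb=0$ and Lemma~\ref{lem:main} gives
\begin{equation}\label{eq:locate}
s_j(X)\le L\bigl(\varepsilon(X)+\Delta\bigr)<1/L.
\end{equation}
If $X$ were also in $\Omega_l$ with $l\ne j$, the first claim of the lemma and~\eqref{eq:s} would give $s_j(X)^2\ge(1-\varrho)/2\ge L^{-2}$. So the sets $\Omega_j$ are disjoint.

\emph{Existence.} We have $\varepsilon(D_j)\le\Delta$, so $D_j\in\Omega_j$. Let $\hat D_j=\hat\fa_j\hat\fb_j\T$ minimize $\varepsilon$ on $\Omega_j$. Then $\varepsilon(\hat D_j)\le\Delta<1/(2L^2)$. All points sufficiently near $\hat D_j$ are accepted and avoid the other sets $\Omega_l$, so they lie in $\Omega_j$. Thus $\hat D_j$ is a local maximizer of $F_{\hat\Acal}$, and $s_j(\hat D_j)\le2L\Delta$ by~\eqref{eq:locate}.

\emph{Uniqueness.} Let $X=\fa\fb\T\in\Omega_j$ be any critical point, and let $\varepsilon=\varepsilon(X)$. After changing the sign of $X$ if necessary, write
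\[
\hat D_j=tX+W,\qquad 0\le t\le1,\qquad W\perp X,\qquad \|W\|^2=1-t^2.
\]
We show that $W=0$, by bounding the two terms in Lemma~\ref{lem:main}.

The Lagrange conditions at $X$ are $(\hat QX)\fb=\varepsilon^2\fa$ and $(\hat QX)\T\fa=\varepsilon^2\fb$. They give $\hat QX=\varepsilon^2X+\Pi_\fa(\hat QX)\Pi_\fb$. Therefore
\[
|\langle\hat QX,W\rangle|\le\varepsilon\|\Pi_\fa W\Pi_\fb\|
=\varepsilon\|\Pi_\fa\hat\fa_j\|\,\|\Pi_\fb\hat\fb_j\|\le\varepsilon(1-t).
\]
The last step is Cauchy--Schwarz in $\RR^2$, since $t=\langle\fa,\hat\fa_j\rangle\langle\fb,\hat\fb_j\rangle$. By the choice of $\hat D_j$, we have $\|\hat Q(tX+W)\|^2\le\varepsilon^2$. Expanding, and using $2t\le1+t$, gives
\[
\|\hat QW\|^2\le\varepsilon^2(1-t^2)+2\varepsilon t(1-t)\le(\varepsilon^2+\varepsilon)\|W\|^2.
\]
For the second term, $W\Pi_\fb=\hat D_j\Pi_\fb$ and~\eqref{eq:s} give
\[
\|\Pi_{\fa_j}W\Pi_\fb\|=\|\Pi_{\fa_j}\hat\fa_j\|\,\|W\Pi_\fb\|\le s_j(\hat D_j)\|W\|\le2L\Delta\|W\|.
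\]
Since $\varepsilon\le1/(2L^2)$ and $L\ge4$, the lemma yields
\[
s_j(W)\le L\bigl(\sqrt{\varepsilon^2+\varepsilon}+\Delta+2L\Delta\bigr)\|W\|
\le\Bigl(\frac34+\frac1{256}+\frac1{32}\Bigr)\|W\|\le\frac45\|W\|.
\]
On the other hand, $W\perp X$ and~\eqref{eq:locate} give $|\langle W,D_j\rangle|\le s_j(X)\|W\|\le\frac14\|W\|$. So
\[
\|W\|^2=s_j(W)^2+\langle W,D_j\rangle^2\le\Bigl(\frac{16}{25}+\frac1{16}\Bigr)\|W\|^2,
\]
which forces $W=0$.
\end{proof}

\subsection{Sampling error}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The assumption on $N$ says that $\eta=\kappa(M)\sqrt{pk/N}\le10^{-3}L^{-2}$. The matrix $S_i$ is distributed as $\Sigma_i^{1/2}(G\T G/n)\Sigma_i^{1/2}$, with $G$ as in (F1) and $n=N-1$ (or $n=N$ if the data are not centered). Apply (F1) with $t=\sqrt{2p}$, and put $u=(1+\sqrt2)\sqrt{p/n}\le1$. With probability at least $1-2k\exp(-p)$, all $k$ contexts satisfy
\[
\|S_i-\Sigma_i\|_2\le(2u+u^2)\|\Sigma_i\|_2\le11\,\sigma_1(M)\sqrt{p/N}.
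\]
Since $\|\hat M-M\|_2^2\le\sum_i\|S_i-\Sigma_i\|_2^2$, on this event
\[
\Delta:=\frac{\|\hat M-M\|_2}{\sigma_r(M)}\le11\,\eta\le\frac1{64L^2}.
\]

Almost surely the samples lie in the column space of $A$, so $\hat M$ has rank at most $r$. Its rank is exactly $r$, by Weyl's inequality and $\Delta<1$. Thus $\hat\Acal$ is its row space. Each unit element of $\Acal$ has the form $M\T\fy$ with $\|\fy\|\le1/\sigma_r(M)$, so it is within $\Delta$ of $\hat M\T\fy\in\hat\Acal$. By (F2), $\|\hat Q-Q\|_2\le\Delta$.

Proposition~\ref{prop:critical} now applies. Choose signs so that $\langle\hat\fa_j,\fa_j\rangle\ge0$. By~\eqref{eq:s},
\[
1-\cos(\hat\fa_j,\fa_j)\le1-\langle\hat\fa_j,\fa_j\rangle^2\le s_j(\hat\fa_j\hat\fb_j\T)^2\le4L^2\Delta^2\le484\,L^2\eta^2\le\eta.\qedhere
\]
\end{proof}

\section{Large incoherence constants}

This example is not part of the proof. It shows why~\eqref{eq:L} has two cases: even for large $p$, the bound $\varrho\le6p^{-1/2}$ does not make a high objective value a certificate. It is built from DeVore's incoherent vectors~\cite{devore}.

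Let $q\ge5$ be prime, and index the $k=q^2$ contexts by $\mathbb F_q^2$. Index the $r=2q^2$ components by the polynomials $f=\gamma_fx^2+\alpha x+\beta$ with $\gamma_f\in\{0,1\}$. Let $\fb_f$ be the normalized indicator of the graph of $f$. For $\tau>0$, let $\fa_f$ be the normalization of
\[
\tilde\fa_f=(\fb_f,\ \gamma_fq^{-1/2},\ \tau\fe_f)\in\RR^k\oplus\RR\oplus\RR^r,\qquad p=3q^2+1,
\]
where the $\fe_f$ are the standard basis of $\RR^r$. The $\fa_f$ are linearly independent. Two graphs share at most two points, so $\varrho\le3/q\le6p^{-1/2}$.

Any one or two points lie on equally many graphs with $\gamma_f=0$ as with $\gamma_f=1$. Hence $\sum_f(2\gamma_f-1)\fb_f\fb_f\T=0$. As $\tau\to0$, the matrix $\sum_f(2\gamma_f-1)\tilde\fa_f\fb_f\T\in\Acal$ therefore tends to $\fe_0\mathbf 1\T$, where $\fe_0$ is the unit vector of the middle summand and $\mathbf 1$ is the all-ones vector. So the population objective at $(\fe_0,\mathbf 1/q)$ tends to $1$, although $|\langle\fe_0,\fa_f\rangle|\le q^{-1/2}$ for every $f$.

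\end{document}
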